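# How Stochastic Approximation Fails to Converge: A Sharp Hierarchy of Step Size Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Contractive Stochastic Approximation with step sizes $\alpha_n\asymp n^{-\xi}$ and noise with a finite $p$-th moment converges almost surely when $\xi>1/p$, and may fail to converge otherwise. We ask what the sample paths do when convergence fails. For additive noise, we show that almost surely every late iterate is reproduced, up to a vanishing error, by a recursion that keeps only $k=\lfloor (1-\xi)/(\xi(p-1))\rfloor$ of the noise terms. Thus $1/p$ is the first of infinitely many thresholds. For multiplicative noise the hierarchy collapses: one term suffices for $\xi>\max\{1/(2p-1),2/(3p)\}$, and beyond that point no finite number suffices in general. Both statements follow from one necessary and sufficient summability condition, valid for all $p>1$ and general nonincreasing step sizes. We use it to compute sets of limit points exactly. For example, the limit points of an online covariance estimate with power-tailed data are precisely the positive semidefinite perturbations of the true covariance of rank at most $k$.

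## 1 Introduction

Let $\mathcal H$ be a real separable Hilbert space, and let $T:\mathcal H\to\mathcal H$ be a contraction with constant $\rho\in[0,1)$ and fixed point $x^\star$. From a deterministic $x_0$, the Stochastic Approximation (SA) algorithm computes

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(T(x_n)+\varepsilon_{n+1}\big). \tag{1}$$

We call $z_n=\alpha_n\varepsilon_{n+1}$ the *shock* at step $n$, and we work under three assumptions.

**Assumption 1 (MDS).** *The noise is adapted to a filtration $\{\mathcal F_n\}$, and $\mathbb E[\varepsilon_{n+1}|\mathcal F_n]=0$.*

**Assumption 2 (Moment and growth).** *For some $p>1$, $\gamma\in[0,1]$ and $A\ge1$,*
$$\mathbb E[\|\varepsilon_{n+1}\|^p|\mathcal F_n]\le A(1+\|x_n-x^\star\|)^{\gamma p}\quad\text{for all } n.$$

**Assumption 3 (Step sizes).** *The $\alpha_n\in(0,1]$ are deterministic and nonincreasing, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.*

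The case $\gamma=0$ is additive noise, and $\gamma=1$ is the multiplicative noise of [11]. By *polynomial steps* we mean $\alpha_n=\alpha(n+K)^{-\xi}\le 1$ with $\xi\in(0,1]$.

For polynomial steps, $x_n\to x^\star$ almost surely (a.s.) whenever $\xi>1/p$ [11, 12]. The counterexample of [11] for $\xi\le1/p$ takes $T\equiv0$ and rare shocks equal to $\pm4$. Its iterates still converge in probability, so the failure is confined to rare excursions. We will see that in this example
$$\limsup_{n}|x_n|=4\left\lfloor\frac{1-\xi}{\xi(p-1)}\right\rfloor\quad\text{a.s.}$$
The integer counts the shocks that can act together in one excursion. This suggests the following question.

**Question:** When SA fails to converge, how many noise terms are responsible for the error of a late iterate, and where can they take it?

To make this precise, fix a finite set $S$ of steps. Keep the realized shocks at those steps and erase all the others:

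$$x^S_0=x^\star,\qquad x^S_{n+1}=(1-\alpha_n)x^S_n+\alpha_nT(x^S_n)+z_n\mathbf 1_{\{n\in S\}}. \tag{2}$$

Define
$$d_k(n)=\min\big\{\|x_n-x_n^S\|:\ S\subset\{0,\dots,n-1\},\ |S|\le k\big\}.$$
We say that the iterates *converge up to $k$ shocks* if $d_k(n)\to0$. Convergence up to $0$ shocks is ordinary convergence to $x^\star$.

**Contributions:** For every $k$, $p$ and $\gamma$, we determine exactly which step sizes guarantee a.s. convergence up to $k$ shocks. The answer separates additive from multiplicative noise, although the two have the same threshold for ordinary convergence. We then give conditions under which the set of limit points is exactly the closure of the set that the mean ODE can reach from $x^\star$ with $k$ jumps.

The main difficulty is that a large shock raises the noise level, which makes further shocks more likely. We handle this with a moment estimate that can be iterated. Each further shock gains a power of the step size and spends part of the $p$-th moment of the first shock. The hierarchy ends exactly when that moment is used up.

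**Related works:** The threshold $1/p$ was proved for $p\le2$ in [11], and conjectured there for all $p>1$. The sequel [12] proves convergence in $\mathbb R^d$ under $\sum_n\alpha_n^p<\infty$, for a drift condition more general than contraction. In finite dimension, the case $k=0$ of Theorem 2.1 is therefore due to [12], and for $p\le2$ we use the same $p$-th power Lyapunov function. Related convergence criteria appear in [5, 7, 8]. Known results below the threshold include convergence in mean [1, 14] and in distribution [3]; see [9] for tail asymptotics. These do not describe all late iterates of one path. The ODE theory of limit sets [2] requires asymptotically negligible noise, which is the property that fails here.

Counting big jumps is an established idea in heavy-tailed large deviations [13]. In particular, the exponents $1+k(\beta-1)$ govern the exit times of clipped, constant-step SGD with tail index $\beta$ [15]. For sums of i.i.d. variables, the closest predecessors are Mori's strong law with extreme terms removed [10] and Kesten's study of limit points [6]. Our use of successive stopping times follows the idea behind the Hoffmann-Jørgensen inequality [4]. We know of no earlier result for SA giving the criterion for $k\ge1$, its collapse under growing noise, or the limit sets below.

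## 2 Almost Sure Analysis Below the Threshold

### 2.1 Main Results

Set $q=\min\{p-1,p/2\}$ and

$$s_\infty=p+\frac q\gamma,\qquad s_k=\min\{p+k(p-1),\ s_\infty\}\quad(k=0,1,2,\dots),$$

with $s_\infty=\infty$ when $\gamma=0$.

**Theorem 2.1.** *Under Assumptions 1–3, if $\sum_n\alpha_n^{s_k}<\infty$, then $d_k(n)\to0$ a.s.*

The condition is necessary for every step size sequence.

**Theorem 2.2.** *Fix $p>1$, $\gamma\in[0,1]$ and steps satisfying Assumption 3. In each case below, there is a noise process satisfying Assumptions 1 and 2 for which the conclusion holds a.s.*

*(a) If $\sum_n\alpha_n^{p+k(p-1)}=\infty$, then $\limsup_n d_k(n)\ge1$, with $T\equiv0$ on $\mathbb R$.*

*(b) If $\gamma>0$ and $\sum_n\alpha_n^{s_\infty}=\infty$, then $\limsup_n d_k(n)\ge1$ for all $k$ simultaneously, with $T\equiv0$ on $\mathbb R^2$.*

*(c) If $\gamma>0$ and the steps are polynomial with $\xi<1/s_\infty$, then for a suitable diagonal linear contraction of $\mathbb R^2$, the second coordinate of $z_n$ tends to $0$, yet every $(0,v)$ with $v>0$ is a limit point of $\{x_n\}$.*

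Part (c) shows that the failure in (b) also occurs along bounded subsequences. It produces limit points that no fixed number of shocks can explain.

**Corollary 2.1 (Number of shocks).** *For polynomial steps, the least $k$ that guarantees a.s. convergence up to $k$ shocks, over all contractions and all noise satisfying Assumptions 1 and 2, is*
$$k(\xi,p)=\left\lfloor\frac{1-\xi}{\xi(p-1)}\right\rfloor$$
*if $\xi>1/s_\infty$. If $\xi\le1/s_\infty$, no such $k$ exists.*

This is immediate from Theorems 2.1 and 2.2. When $\gamma=1$ we have $s_1=s_\infty=\min\{2p-1,3p/2\}$, so the only possible values are $0$, $1$ and $\infty$. For square-integrable noise the counts are as follows.

| $\xi$ | $(1/2,1]$ | $(1/3,1/2]$ | $(1/4,1/3]$ | $(1/5,1/4]$ | $\cdots$ |
|---|---|---|---|---|---|
| Additive | 0 | 1 | 2 | 3 | $\cdots$ |
| Multiplicative | 0 | 1 | $\infty$ | $\infty$ | $\cdots$ |

We next locate the iterates. Let $\phi_t$ be the flow of $\dot x=T(x)-x$. For a deterministic set $\mathcal C\subset\mathcal H$ containing $0$, define the reachable sets
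$$\mathcal R_0=\{x^\star\},\qquad \mathcal R_{j+1}=\{\phi_t(x+w):x\in\mathcal R_j,\ w\in\mathcal C,\ t\ge0\}.$$

**Theorem 2.3 (Limit set).** *Let Assumptions 1–3 hold, with $\sum_n\alpha_n^{s_k}<\infty$ and $\operatorname{dist}(z_n,\mathcal C)\to0$ a.s. Suppose also that $T$ is constant or that $\alpha_n\|z_n\|\to0$ a.s.*

*(i) Almost surely, $\operatorname{dist}(x_n,\mathcal R_k)\to0$.*

*(ii) Suppose in addition that $\sum_n\alpha_n^{1+k(\beta-1)}=\infty$ for some $\beta>1$, and that for every $w\in\mathcal C\setminus\{0\}$ and $\eta>0$ there are constants $c>0$ and $n_0$ with*
$$\mathbb P(\|z_n-w\|<\eta\,|\,\mathcal F_n)\ge c\,\alpha_n^\beta\qquad(n\ge n_0).$$
*Then the set of limit points of $\{x_n\}$ is a.s. equal to $\overline{\mathcal R_k}$.*

The condition $\alpha_n\|z_n\|\to0$ is used only to replace the discrete recursion by the flow. It holds automatically if $\mathcal C$ is bounded or if $\sum_n\alpha_n^{2p}<\infty$. In particular, it holds whenever $k\le1$ or $\gamma=1$.

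In the counterexample of [11], take $\mathcal C=\{0,\pm4\}$, $\gamma=0$, $\beta=p$ and $k=k(\xi,p)$. The limit set is then $[-4k,4k]$, and the distance to it tends to zero. This proves the formula in the introduction.

For i.i.d. noise, say that a random vector $Y$ has a *power tail of index $\beta$ with limit measure $\nu\ne0$* if $u^\beta\mathbb P(Y/u\in E)\to\nu(E)<\infty$ as $u\to\infty$, for every Borel set $E$ bounded away from $0$ with $\nu(\partial E)=0$.

**Corollary 2.2 (I.i.d. noise).** *Let the noise be i.i.d. and centered in $\mathbb R^d$, with a power tail of index $\beta>1$ and limit measure $\nu$. Put $\mathcal C=\operatorname{supp}\nu\cup\{0\}$, and assume that $\operatorname{dist}(\varepsilon_1,\mathcal C)$ has moments of all orders. Take polynomial steps and $k=k(\xi,\beta)$. If $T$ is constant or $\xi>1/(2\beta)$, both conclusions of Theorem 2.3 hold.*

**Corollary 2.3 (Online covariance).** *Let $Y_n\in\mathbb R^d$ be i.i.d. with a power tail of index $2\beta>2$ whose limit measure has full support, as for a multivariate Student distribution. Let $\Sigma=\mathbb E[Y_1Y_1^\top]$ and*
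$$M_{n+1}=(1-\alpha_n)M_n+\alpha_nY_{n+1}Y_{n+1}^\top,$$
*with $M_0$ symmetric, polynomial steps and $k=k(\xi,\beta)$. Almost surely, the set of limit points of $M_n$ is*
$$\{\Sigma+P:\ P\succeq0,\ \operatorname{rank}P\le k\}.$$
*Moreover, the ordered eigenvalues $\mu_1\ge\dots\ge\mu_d$ satisfy*
$$\liminf_n\mu_i(M_n)=\mu_i(\Sigma),\qquad\limsup_n\mu_i(M_n)=\mu_{i-k}(\Sigma),$$
*where $\mu_j(\Sigma)=\infty$ for $j\le0$.*

For $\Sigma=I$, exactly the top $\min\{k,d\}$ eigenvalues fail to converge.

**Remark 2.1.** When $T$ is constant, $x_n-x_n^S$ is, up to a vanishing initial term, a weighted average of the noise with the terms in $S$ deleted. Theorem 2.1 then gives a trimmed version, in the spirit of [10], of the weighted law of large numbers in [11].

Theorem 2.3 and its corollaries are proved in Appendix B, and Theorem 2.2 in Appendix C.

### 2.2 Proof of Theorem 2.1

Translate so that $x^\star=0$, and write
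$$\lambda=1-\rho,\qquad t_n=\sum_{j<n}\alpha_j,\qquad X_n=1+\|x_n\|,\qquad N=\max\{p,2p-2\}.$$
Note that $p(p-1)/N=q$. The map $G_n(x)=(1-\alpha_n)x+\alpha_nT(x)$ fixes $0$ and is $(1-\lambda\alpha_n)$-Lipschitz. In particular, $X_{n+1}\le X_n+\|z_n\|$. Comparison with an integral gives

$$\sum_{n\ge m}\alpha_ne^{-c(t_n-t_m)}\le e^c/c\qquad(c>0). \tag{3}$$

Fix $\delta\in(0,1)$. Constants $C$ may depend on $p,\gamma,\rho,A,k,\delta$, but not on time indices or stopping times.

**Departure Times.** For a stopping time $\tau$, let $y^\tau$ be the noise-free continuation of the path, given on $\{\tau<\infty\}$ by $y^\tau_\tau=x_\tau$ and $y^\tau_{n+1}=G_n(y_n^\tau)$. Then $\|y^\tau_n\|\le e^{-\lambda(t_n-t_\tau)}\|x_\tau\|$. Define
$$\tau^+=\inf\{n>\tau:\|x_n-y_n^\tau\|>\delta\},\qquad \tau^\circ=\min\{n>\tau:e^{-\lambda(t_n-t_\tau)}X_\tau\le\delta\}.$$
We call $\tau^+$ the *departure* after $\tau$. The time $\tau^\circ$ is $\mathcal F_\tau$-measurable, and by that time the continuation is within $\delta$ of $0$.

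**One-step Drift.** We use the capped Lyapunov function $V(e)=\min\{\|e\|,1\}^N$. The following lemma is proved in Appendix A.

**Lemma 2.4.** *Under Assumptions 1–3, $\mathbb E\|x_n\|^p\to0$. Moreover, for any stopping time $\tau$, the error $e_n=x_n-y^\tau_n$ satisfies*

$$\mathbb E[V(e_{n+1})|\mathcal F_n]\le V(e_n)+C\alpha_n^pX_n^{\gamma N}\qquad\text{on }\{\tau\le n<\tau^+\}. \tag{4}$$

By Fatou's lemma, the first assertion gives $\liminf_n\|x_n\|=0$ a.s. We will combine (4) with $V(e_\tau)=0$ and $V(e_{\tau^+})\ge\delta^N$.

**The First Departure.** Put $h=s_k-p\ge0$. Let $\sigma$ be a stopping time with $\|x_\sigma\|\le2\delta$ on $\{\sigma<\infty\}$. For $\sigma\le n<\sigma^+$ we have $X_n\le4$. Since the steps are nonincreasing, (4) gives
$$\mathbb E[\alpha_{n+1}^hV(e_{n+1})|\mathcal F_n]\le\alpha_n^hV(e_n)+C\alpha_n^{s_k}$$
at these times. Optional stopping and Fatou's lemma yield
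$$\mathbb E\big[\alpha_{\sigma^+}^h\mathbf 1_{\{\sigma^+<\infty\}}\big]\le C\,\mathbb E\sum_{\sigma\le n<\sigma^+}\alpha_n^{s_k}.$$
To include the size of the departure, note that $X_{\sigma^+}\le4+\|z_{\sigma^+-1}\|$ and
$$\mathbb E\big[\alpha_{\sigma^+}^h\|z_{\sigma^+-1}\|^p\mathbf 1_{\{\sigma^+<\infty\}}\big]\le\mathbb E\sum_{\sigma\le n<\sigma^+}\alpha_n^h\|z_n\|^p\le C\,\mathbb E\sum_{\sigma\le n<\sigma^+}\alpha_n^{s_k}.$$
Together these give

$$\mathbb E\big[\alpha_{\sigma^+}^hX_{\sigma^+}^p\mathbf 1_{\{\sigma^+<\infty\}}\big]\le C\,\mathbb E\sum_{\sigma\le n<\sigma^+}\alpha_n^{s_k}. \tag{5}$$

**Further Departures.** In this step let $k\ge1$. If $\gamma<p/(kN)$, replace $\gamma$ by $p/(kN)\le1$. This preserves Assumption 2 and leaves $s_k=p+k(p-1)$ unchanged. We may therefore assume that

$$\theta:=\frac{p}{k\gamma N}\in(0,1],\qquad\text{so that}\qquad\theta\gamma N=\frac pk,\qquad\theta(p-1)=\frac hk. \tag{6}$$

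Let $\tau$ be any stopping time, and work on $\{\tau<\infty\}$. For $\tau\le n<\tau^+\wedge\tau^\circ$, the two definitions give
$$X_n\le2+e^{-\lambda(t_n-t_\tau)}X_\tau\le(3/\delta)\,e^{-\lambda(t_n-t_\tau)}X_\tau.$$
Hence, by (3),

$$\sum_{\tau\le n<\tau^+\wedge\tau^\circ}\alpha_n^pX_n^r\le C\alpha_\tau^{p-1}X_\tau^r\qquad\text{for }r\in\{\gamma N,\,p\}. \tag{7}$$

Stopping (4) at $\tau^+\wedge\tau^\circ$ and using (7), we obtain

$$\mathbb P(\tau^+\le\tau^\circ|\mathcal F_\tau)\le C\alpha_\tau^{p-1}X_\tau^{\gamma N}. \tag{8}$$

A probability is at most its $\theta$-th power. By (6), the left side of (8) is therefore also at most $C\alpha_\tau^{h/k}X_\tau^{p/k}$.

Next, $X_{\tau^+}\le2X_\tau+\|z_{\tau^+-1}\|$. Separating the cases $\|z_{\tau^+-1}\|\le X_\tau$ and $\|z_{\tau^+-1}\|>X_\tau$ gives, for $0\le u\le p$,
$$X_{\tau^+}^u\le3^u\big(X_\tau^u+X_\tau^{u-p}\|z_{\tau^+-1}\|^p\big).$$
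Assumption 2 and (7) give
$$\mathbb E\big[\|z_{\tau^+-1}\|^p\mathbf 1_{\{\tau^+\le\tau^\circ\}}\big|\mathcal F_\tau\big]\le\mathbb E\Big[\sum_{\tau\le n<\tau^+\wedge\tau^\circ}\|z_n\|^p\,\Big|\,\mathcal F_\tau\Big]\le C\alpha_\tau^{p-1}X_\tau^p.$$
Since $p-1\ge h/k$, we arrive at the estimate to be iterated:

$$\mathbb E\big[X_{\tau^+}^u\mathbf 1_{\{\tau^+\le\tau^\circ\}}\big|\mathcal F_\tau\big]\le C\alpha_\tau^{h/k}X_\tau^{u+p/k}\qquad(0\le u\le p). \tag{9}$$

**Cycles.** Now let $k\ge0$. We divide the path into consecutive cycles $[\sigma,\sigma')$, each starting at a stopping time with $\|x_\sigma\|\le2\delta$. The first cycle starts at the first such time. Within a cycle, put $\tau_0=\sigma$ and $\tau_1=\sigma^+$. If $\tau_1=\infty$, the cycle lasts forever and counts as *successful*. Otherwise, on reaching $\tau_j$ with $j\ge1$, proceed as follows.

- If $j=k+1$, the cycle *fails*. The next one starts at the first $n\ge\tau_{k+1}$ with $\|x_n\|\le2\delta$. This time is finite because $\liminf_n\|x_n\|=0$.
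- If $j\le k$ and $\tau_j^+\le\tau_j^\circ$, set $\tau_{j+1}=\tau_j^+$ and continue.
- If $j\le k$ and $\tau_j^+>\tau_j^\circ$, the cycle is *successful*. The next one starts at $\sigma'=\tau_j^\circ$, where $\|x_{\sigma'}\|\le2\delta$ as required.

Times that are never defined are set to $\infty$. With this convention they are all stopping times.

**Only Finitely Many Cycles Fail.** Let $F$ be the event that a given cycle fails. For $k\ge1$ we claim that, on $\{\tau_j<\infty\}$,
$$\mathbb P(F|\mathcal F_{\tau_j})\le C\big(\alpha_{\tau_j}^hX_{\tau_j}^p\big)^{(k+1-j)/k}\qquad(1\le j\le k+1).$$
This is trivial for $j=k+1$. To pass from $j+1$ to $j$, use $\alpha_{\tau_{j+1}}\le\alpha_{\tau_j}$ and apply (9) with $u=(k-j)p/k$. At $j=1$ we get
$$\mathbb P(F|\mathcal F_{\tau_1})\le C\alpha_{\tau_1}^hX_{\tau_1}^p.$$
This last bound also holds for $k=0$, because then $h=0$.

Apply (5) to each cycle. The intervals $[\sigma,\sigma^+)$ of different cycles are disjoint, so the expected number of failed cycles is at most $C\sum_n\alpha_n^{s_k}<\infty$. Failed cycles have finite length. Hence, almost surely, every sufficiently large $n$ lies in a successful cycle.

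**Approximation in a Successful Cycle.** Let $n$ lie in a successful cycle, and let $\tau_1,\dots,\tau_j\le n$ be its departures so far, where $0\le j\le k$. Put $S=\{\tau_1-1,\dots,\tau_j-1\}$.

At time $\tau_0$ we have $x^S_{\tau_0}=0$, so the two recursions are within $2\delta$. Suppose they are within $(i+2)\delta$ at time $\tau_i$. Until the next departure, $x^S$ and $y^{\tau_i}$ evolve by the same nonexpansive maps, while $x$ stays within $\delta$ of $y^{\tau_i}$. So $x$ and $x^S$ stay within $(i+3)\delta$. At step $\tau_{i+1}-1$ both receive the same shock, and their distance does not increase. By induction,

$$\|x_n-x_n^S\|\le(k+3)\delta. \tag{10}$$

Thus $\limsup_nd_k(n)\le(k+3)\delta$ a.s. Letting $\delta\to0$ along a sequence completes the proof. $\square$

**Remark 2.2.** The collapse is caused by shocks much larger than the current state. Suppose, in addition to Assumptions 1–3, that $\|z_n\|\le BX_n$ for a constant $B$. This is the scale of the state-dependent truncation threshold in [11] when its time exponent equals $\xi$. Then $X_{\tau^+}\le2(1+B)X_\tau$, so all the $X_{\tau_j}$ in a cycle are bounded by a constant. Iterating (8) gives $\mathbb P(F|\mathcal F_{\tau_1})\le C\alpha_{\tau_1}^{k(p-1)}$, and the proof of (5) applies with $h=k(p-1)$. So for such noise the additive condition $\sum_n\alpha_n^{p+k(p-1)}<\infty$ suffices even when $\gamma=1$.

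## References

[1] V. Anantharam and V. S. Borkar. Stochastic approximation with long range dependent and heavy tailed noise. *Queueing Systems*, 71, 2012.

[2] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[3] J. Blanchet, A. Mijatović, and W. Yang. Limit theorems for stochastic gradient descent with infinite variance. arXiv:2410.16340, 2024.

[4] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52, 1974.

[5] R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang. Stability and last-iterate stationarity of stochastic momentum methods under local moment bounds. arXiv:2504.12601.

[6] H. Kesten. The limit points of a normalized random walk. *Annals of Mathematical Statistics*, 41, 1970.

[7] C. K. Lauand and S. Meyn. Revisiting step-size assumptions in stochastic approximation. arXiv:2405.17834, 2024.

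[8] G. Li. Almost sure convergence of stochastic approximation procedures. *Statistica Sinica*, 4:361–372, 1994.

[9] X. Li, Q. Lei, Z. Wei, and W. B. Wu. Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750, 2026.

[10] T. Mori. The strong law of large numbers when extreme terms are excluded from sums. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 36, 1976.

[11] A. D. Nguyen, Q. Nguyen, H. H. Nguyen, and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation under general moment conditions. *NeurIPS Workshop ML×OR*, 2025.

[12] H. H. Nguyen, Q. Nguyen, A. D. Nguyen, and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: An interplay of noise and step size. arXiv:2602.10580, 2026.

[13] C.-H. Rhee, J. Blanchet, and B. Zwart. Sample path large deviations for Lévy processes and random walks with regularly varying increments. *Annals of Probability*, 47, 2019.

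[14] H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli, and M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. *NeurIPS*, 2021.

[15] X. Wang, S. Oh, and C.-H. Rhee. Eliminating sharp minima from SGD with truncated heavy-tailed noise. *ICLR*, 2022.

## Appendix

Throughout the appendix, $x^\star=0$ unless stated otherwise.

## A Proof of Lemma 2.4

We use the standard inequality

$$\|u+z\|^r\le\|u\|^r+r\|u\|^{r-2}\langle u,z\rangle+C\|z\|^r+C\mathbf 1_{\{r>2\}}\|u\|^{r-2}\|z\|^2\qquad(r>1), \tag{11}$$

where the linear term is zero at $u=0$. For $r\le2$ it holds because the gradient of $\|\cdot\|^r$ is $(r-1)$-Hölder. For $r>2$ it holds because the Hessian at $u$ has norm at most $C\|u\|^{r-2}$.

Apply (11) with $r=p$, $u=G_n(x_n)$ and $z=z_n$. The linear term has conditional mean zero, so
$$\mathbb E\|x_{n+1}\|^p\le(1-\lambda\alpha_n)\mathbb E\|x_n\|^p+C\alpha_n^{\min\{p,2\}}\big(1+\mathbb E\|x_n\|^p\big).$$
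Since $\alpha_n^{\min\{p,2\}}=o(\alpha_n)$ and $\sum_n\alpha_n=\infty$, we get $\mathbb E\|x_n\|^p\to0$.

It follows that $\sup_n\mathbb E\|\varepsilon_n\|^p<\infty$. Hence $\sum_n\alpha_n^{2p}<\infty$ implies $\sum_n(\alpha_n\|z_n\|)^p<\infty$ a.s., which justifies the comment after Theorem 2.3.

For (4), write $e_{n+1}=u+z_n$ with $u=G_n(x_n)-G_n(y_n^\tau)$. On $\{\tau\le n<\tau^+\}$, the vector $u$ is $\mathcal F_n$-measurable and $\|u\|\le(1-\lambda\alpha_n)\|e_n\|\le1$. If $p\le2$, then $N=p$, and (4) follows directly from (11).

Let $p>2$, so that $N=2p-2>p$. For $\|u\|\le1$ and every $z$,
$$V(u+z)\le\|u\|^N+N\|u\|^{N-2}\langle u,z\rangle+C\|u\|^{N-2}\|z\|^2+C\|z\|^p.$$
For $\|z\|\le1$, this follows from (11) with $r=N$. For $\|z\|>1$, the left side is at most $1$, and the right side is at least $(C-N)\|z\|^p\ge1$ once $C\ge N+1$. Taking conditional expectations gives
$$\mathbb E[V(e_{n+1})|\mathcal F_n]\le(1-\lambda\alpha_n)\|e_n\|^N+C\alpha_n^2\|e_n\|^{N-2}X_n^{2\gamma}+C\alpha_n^pX_n^{\gamma p}.$$
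By Young's inequality, the middle term is at most
$$\lambda\alpha_n\|e_n\|^N+C\alpha_n(\alpha_nX_n^{2\gamma})^{N/2}=\lambda\alpha_n\|e_n\|^N+C\alpha_n^pX_n^{\gamma N}.$$
This proves (4). $\square$

## B The Limit Set (Theorem 2.3)

We first show that prescribed patterns of shocks recur.

**Lemma B.1.** *Let $W_1,\dots,W_k$ be disjoint intervals of positive length in $[0,L)$, listed in increasing order. Let $E_n^i\in\mathcal F_{n+1}$ satisfy $\mathbb P(E_n^i|\mathcal F_n)\ge c\alpha_n^\beta$ for $1\le i\le k$ and $n\ge n_0$, where $c>0$ and $\beta>1$. If $\sum_n\alpha_n^{1+k(\beta-1)}=\infty$, then a.s., for infinitely many integers $l$, there are $m_1<\dots<m_k$ such that $t_{m_i}\in lL+W_i$ and $E^i_{m_i}$ occurs for each $i$.*

*Proof.* Let $n_l=\min\{n:t_n\ge lL\}$ and $a_l=\alpha_{n_l}$. For large $l$, the steps with $t_n\in lL+W_i$ sum to at least $|W_i|/2$, and each is at least $a_{l+1}$. Conditionally on the past, some $E_n^i$ occurs in this window with probability at least
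$$1-\exp\big(-c\,a_{l+1}^{\beta-1}|W_i|/2\big)\ge c'a_{l+1}^{\beta-1}.$$
The $l$-th pattern is therefore an event in $\mathcal F_{n_{l+1}}$ whose probability given $\mathcal F_{n_l}$ is at least $c''a_{l+1}^{k(\beta-1)}$. These bounds have infinite sum, because
$$\sum_n\alpha_n^{1+k(\beta-1)}\le(L+1)\sum_la_l^{k(\beta-1)}.$$
Lévy's conditional Borel–Cantelli lemma finishes the proof. $\square$

**Discretization.** The map $\phi_t$ fixes $0$ and is $e^{-\lambda t}$-Lipschitz. Since $T-I$ is $2$-Lipschitz, $\|\phi_{\alpha_n}(x)-G_n(x)\|\le2\alpha_n^2\|x\|$. Summing these errors along the flow and using (3) gives
$$\|G_{n-1}\circ\dots\circ G_m(x)-\phi_{t_n-t_m}(x)\|\le C\alpha_m\|x\|.$$
Write
$$\Phi(w_1,u_1;\dots;w_j,u_j)=\phi_{u_j}\big(\cdots\phi_{u_2}(\phi_{u_1}(w_1)+w_2)\cdots+w_j\big).$$
Let $S=\{m_1<\dots<m_j\}$ with $j\le k$ and $m_j<n$. Put $\hat u_i=t_{m_{i+1}+1}-t_{m_i+1}$ for $i<j$, and $\hat u_j=t_n-t_{m_j+1}$. We have $\|x^S_{m_i+1}\|\le\sum_{l\le i}\|z_{m_l}\|$, and the steps are nonincreasing. So for any $w_1,\dots,w_j$,

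$$\|x_n^S-\Phi(w_1,\hat u_1;\dots;w_j,\hat u_j)\|\le\sum_{i\le j}\big(\|z_{m_i}-w_i\|+C\alpha_{m_i}\|z_{m_i}\|\big). \tag{12}$$

**Proof of (i).** Use the sets $S=S_n$ from (10). A cycle with a departure has finite length, so $\min S_n\to\infty$, with the convention $\min\emptyset=\infty$. Choose $w_i\in\mathcal C$ with $\|z_{m_i}-w_i\|\le\operatorname{dist}(z_{m_i},\mathcal C)+1/n$.

If $\alpha_n\|z_n\|\to0$, then (12) gives $\operatorname{dist}(x_n^{S_n},\mathcal R_k)\to0$. If $T$ is constant, then for large $n$ we have $x_n^{S_n}=\sum_ic_iz_{m_i}$ with $0<c_1\le\dots\le c_j\le1$. Since $\phi_t(x)=e^{-t}x$, the point $\sum_ic_iw_i$ belongs to $\mathcal R_k$, and the same conclusion follows. Now apply (10) and let $\delta\to0$.

**Proof of (ii).** By (i), every limit point lies in $\overline{\mathcal R_k}$, and there is nothing more to prove if $k=0$ or $\mathcal C=\{0\}$. Otherwise, we use the fact that $k$ prescribed shocks leave no room for another departure.

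*Claim.* Fix $\delta\in(0,1)$. Almost surely, the following holds whenever $m_1$ is large enough. If $m_1<\dots<m_k<n$, each $\|z_{m_i}\|>2\delta$, and $t_n-t_{m_1}<\lambda^{-1}\log(1/\delta)$, then (10) holds with $S=\{m_1,\dots,m_k\}$.

Indeed, throughout a successful cycle the path is within $\delta$ of its current noise-free continuation. A shock of norm greater than $2\delta$ at a step $m$ of the cycle therefore makes $m+1$ one of its departures. The cycle containing $m_1$ ends at $\tau^\circ$ for some $\tau>m_1$, and $t_{\tau^\circ}-t_\tau\ge\lambda^{-1}\log(1/\delta)$. So this cycle contains $n$ and all the $m_i$. It has at most $k$ departures, and they must be $m_1+1,\dots,m_k+1$. This proves the claim.

Next, the points $v=\Phi(w_1,u_1;\dots;w_k,u_k)$ with all $w_i\in\mathcal C\setminus\{0\}$ and all $u_i>0$ are dense in $\mathcal R_k$. To see this, delete any zero jump by merging the adjacent flows. Then restore the count by placing a fixed nonzero $w\in\mathcal C$ at the front with a long flow time $u$, which moves the point by at most $e^{-\lambda u}\|w\|$. Finally, perturb any zero flow times.

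Fix such a $v$, and put $L=1+\sum_iu_i$. Take $\delta$ so small that
$$3\delta<\min_i\|w_i\|,\qquad\delta<\min_iu_i,\qquad L<\lambda^{-1}\log(1/\delta).$$
Apply Lemma B.1 with $W_i=\sum_{j<i}u_j+[0,\delta)$ and $E_n^i=\{\|z_n-w_i\|<\delta\}$. For each resulting $l$, let $n$ be the first index with $t_n\ge lL+\sum_iu_i$. The claim applies for large $l$, and $|\hat u_i-u_i|\le\delta+o(1)$. The map $\Phi$ is Lipschitz in each flow time, with constant at most $2\sum_i\|w_i\|$. So (10) and (12) give
$$\liminf_n\|x_n-v\|\le\Big(2k+3+2k\sum_i\|w_i\|\Big)\delta\quad\text{a.s.}$$
Let $\delta\to0$, and let $v$ range over a countable dense set. Since the set of limit points is closed, it contains $\overline{\mathcal R_k}$. $\square$

**Proof of Corollary 2.2.** By the definition of $k$,
$$\xi\big(1+k(\beta-1)\big)\le1<\xi\big(1+(k+1)(\beta-1)\big).$$
Choose $p\in(1,\beta)$ so close to $\beta$ that $\xi(p+k(p-1))>1$, and also $2p\xi>1$ if $T$ is not constant. Assumption 2 holds with this $p$ and $\gamma=0$.

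The measure $\nu$ is homogeneous, so $\mathcal C$ is a cone. Hence $\operatorname{dist}(z_n,\mathcal C)=\alpha_n\operatorname{dist}(\varepsilon_{n+1},\mathcal C)\to0$ a.s., by Markov's inequality and Borel–Cantelli. The lower bound required in (ii) follows from the definition of $\nu$, applied to a small ball around $w$ with $\nu$-null boundary. $\square$

**Proof of Corollary 2.3.** Work in the space of symmetric matrices with the Frobenius norm, with $T\equiv\Sigma$ and $\varepsilon_n=Y_nY_n^\top-\Sigma$. This noise has a power tail of index $\beta$, whose limit measure is the image of that of $Y_1$ under $y\mapsto yy^\top$. So $\mathcal C=\{yy^\top:y\in\mathbb R^d\}$ and $\operatorname{dist}(\varepsilon_1,\mathcal C)\le\|\Sigma\|$. The reachable set $\mathcal R_k$ is the closed set in the statement, and Corollary 2.2 applies.

On $\mathcal R_k$, Weyl's inequalities give $\mu_i(\Sigma)\le\mu_i(\Sigma+P)\le\mu_{i-k}(\Sigma)$. These bounds hold asymptotically for $M_n$, because $\operatorname{dist}(M_n,\mathcal R_k)\to0$. The lower bound is attained at $P=0$. For the upper bound, take $P$ to be an arbitrarily large multiple of the projection onto the last $\min\{k,d\}$ eigenvectors of $\Sigma$. $\square$

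## C Tightness (Theorem 2.2)

All examples start at $x_0=0$ and use the natural filtration.

**Proof of (a).** Let $\chi_n$ be independent Bernoulli variables with means $\alpha_n^p$, and put $z_n=\chi_n-\alpha_n^p$. The noise is centered. Since $|z_n|\le1$, we have $\mathbb E|\varepsilon_{n+1}|^p\le\alpha_n^{-p}\mathbb E|z_n|\le2$, and $|x_n^S|\le k$ whenever $|S|\le k$.

Write $c_{m,n}=\prod_{m<j<n}(1-\alpha_j)\ge1-(t_n-t_{m+1})$. Because $\alpha_m^{p-1}\to0$, we have $\sum_{m<n}c_{m,n}\alpha_m^p\to0$, and so
$$x_n=\sum_{m<n}c_{m,n}\chi_m-o(1).$$
Apply Lemma B.1 with $\beta=p$, the events $\{\chi_n=1\}$, and $k+1$ windows inside $[0,\eta)$. It gives $\limsup_nx_n\ge(k+1)(1-\eta)$ for every $\eta>0$. Hence $\limsup_nd_k(n)\ge1$.

**Construction for (b) and (c).** One large shock in the first coordinate will make room for many small shocks in the second. Let $T(x^{(1)},x^{(2)})=(0,\rho x^{(2)})$, and define
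$$I_l=\{n:l\le t_n<l+1\},\qquad a_l=\alpha_{\min I_l},\qquad b_l=a_{l+2}.$$
All steps in $I_l\cup I_{l+1}$ are at least $b_l$. In both (b) and (c) we have $\sum_lb_l^{s_\infty-1}=\infty$, because $\sum_n\alpha_n^{s_\infty}\le2\sum_la_l^{s_\infty-1}$.

We will choose $D_l\ge1$ and $\eta_l\in(0,1]$ such that

$$\eta_l\to0,\qquad D_l\sqrt{a_{l+1}}\to0,\qquad\sum_lb_l^{s_\infty-1}\big(\eta_lD_l^{-\max\{p,2\}}\big)^{1/\gamma}=\infty. \tag{13}$$

Define $R_l$ by
$$R_l^{\gamma p}=D_l^{\max\{p,2\}}\eta_l^{-1}b_l^{-q},$$
so that $R_l\to\infty$. Use no noise until a late block from which on $\alpha_n\le1/2$, $\sum_{n\in I_l}\alpha_n\in[1/2,3/2]$ and $R_l\ge2$. Then repeat the following three phases.

1. *Wait.* At a step $n\in I_l$, let $z_n=(\pm R_l,0)$ with probability $\frac12(\alpha_n/R_l)^p$ for each sign, and $z_n=0$ otherwise. After the first nonzero shock, say in $I_l$, use no noise for the rest of $I_l$.

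2. *Burst.* Independently for $n\in I_{l+1}$, let $z_n=(0,\pm g_n)$ with probability $D_l^2\alpha_n/(2g_n^2)$ for each sign, and $z_n=0$ otherwise. Here $g_n=D_l\sqrt{\alpha_n}$ if $p\ge2$, and $g_n=\max\{\eta_l,D_l\sqrt{\alpha_n}\}$ if $p<2$.

3. *Rest.* Use no noise until the start of a block at which $\|x_n\|\le1/l$. Then return to phase 1.

The noise is conditionally symmetric, so Assumption 1 holds. In phase 1 its conditional $p$-th moment is $1$. In phase 2 that moment is
$$D_l^2\alpha_n^{1-p}g_n^{p-2}\le R_l^{\gamma p}.$$
The state has norm at most $1$ before the large shock, and $1-\alpha_n\ge e^{-2\alpha_n}$. So $|x_n^{(1)}|\ge e^{-6}R_l/2$ throughout the burst. Assumption 2 therefore holds.

Each waiting phase ends a.s., because
$$\sum_l\sum_{n\in I_l}(\alpha_n/R_l)^p\ge\frac12\sum_lb_l^{p-1}R_l^{-p},$$
and the last series is the one in (13). Thus there are infinitely many bursts.

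At the end of a burst, its contribution to $x^{(2)}$ is a sum of independent centered terms, namely the shocks multiplied by weights in $[e^{-3},1]$. The variance of this sum is at least $e^{-6}D_l^2/2$, and each term is bounded by $\max_{n\in I_{l+1}}g_n\to0$. By the Berry–Esseen theorem, for large $l$ the sum exceeds $2D_l$ with conditional probability bounded below by a positive constant. Conditional Borel–Cantelli now shows that, almost surely,

$$x^{(2)}\ge D_l\quad\text{at the end of infinitely many bursts.} \tag{14}$$

On the other hand, $z_n^{(2)}\to0$ by (13). Since $T$ is diagonal, for each fixed $k$ the second coordinate of $x_n^S$ tends to zero uniformly over $|S|\le k$.

**Proof of (b).** Take $\rho=0$ and $D_l=1$, and let $\eta_l\to0$ slowly enough that the series in (13) diverges. Then (14) gives $\limsup_nd_k(n)\ge1$ for every $k$.

**Proof of (c).** Here $a_{l+1}\asymp b_l\asymp l^{-\xi/(1-\xi)}$ and $\xi(s_\infty-1)<1-\xi$. So (13) holds with $D_l=b_l^{-\epsilon}$ and $\eta_l=b_l^\epsilon$, for a small enough $\epsilon\in(0,1/2)$. Then $R_l=D_l^M$ for a constant $M$. Choose $\rho<1$ such that $\lambda M<1$.

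Fix $v>0$, and follow the rest phase after a late burst satisfying (14). The first coordinate is multiplied by $P=\prod(1-\alpha_n)$ and the second by $Q=\prod(1-\lambda\alpha_n)$. Bernoulli's inequality gives $P\le Q^{1/\lambda}$. When the second coordinate first falls below $v$, it equals $v-o(1)$, and $Q\le v/D_l$. At that time
$$|x^{(1)}|\le(R_l+1)(v/D_l)^{1/\lambda}\to0.$$
Hence $(0,v)$ is a limit point. $\square$
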